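# Model-Based Reinforcement Learning with Unknown Additive Noise: The Minimax Regret Is Quadratic in the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider episodic control of a nonlinear system whose mean dynamics are linear in $d$ unknown parameters and whose $n$-dimensional state is perturbed by additive noise. For Gaussian noise, regret polynomial in the horizon $H$ is known to be attainable. For general noise, published bounds scale with the Lipschitz constant of the value function, which can be exponential in $H$. We remove this dependence for noise distributions that are both *arbitrary* and *unknown to the learner*. Our algorithm plans with empirical residuals, and it tests a model by exchanging the residuals of two episodes and comparing the resulting values. For Lipschitz systems, its regret after $K$ episodes is $\tilde O((d+\sqrt n)H^2\sqrt K)$. We also prove a lower bound of $\tilde\Omega(dH^2\sqrt K)$, which determines the minimax regret up to logarithmic factors when $n\le d^2$. Linearity in the parameters is essential: with a single nonlinear parameter, the regret can stay linear for exponentially many episodes.

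## 1 Introduction

Model-based reinforcement learning (RL) for continuous control commonly assumes that the next state is an unknown function of the current state and action, plus noise. The agent estimates this function while it acts. Its regret then depends on how an error in the predicted state turns into an error in value.

Two arguments are in use for this step. The first assumes Gaussian noise, which smooths every bounded value function and leads to regret polynomial in the horizon (Kakade et al., 2020). The second allows more general noise and multiplies the prediction error by a Lipschitz constant of the value function (Osband and Van Roy, 2014; Chowdhury and Gopalan, 2019), or propagates the error along the trajectory (Curi et al., 2020). For $L$-Lipschitz dynamics this costs a factor as large as $L^H$. The resulting exponential gap is noted explicitly by Sukhija et al. (2023).

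The gap concerns ordinary systems. A disturbance may act on velocities but not on positions, it may be discrete or heavy-tailed, and its distribution is seldom known. This paper therefore asks:

> *How does the regret depend on the horizon when nothing is assumed or known about the distribution of the noise?*

For linearly parametrized dynamics, we show that the dependence is quadratic.

The reason is that a tiny parameter error can affect the value only if the noise has fine structure, and the same structure makes the error visible in the data. Exploiting this raises two difficulties. *(i)* The noise law cannot in general be learned in total variation from polynomially many samples, so there is no likelihood to work with. *(ii)* The visibility of an error is not monotone in its size. The plausible parameters may form a comb rather than an ellipsoid, and the elliptical potential lemma does not apply.

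For the first difficulty, we use the fact that residuals from two episodes are exchangeable under the true parameter. We convert a value discrepancy observed for *one* model into a test of exchangeability for *all* models. For the second, we bound the cost of this conversion by a leverage score whose analysis needs only translation invariance.

Section 2 defines the problem and Section 3 presents the algorithm. Section 4 states the upper and lower bounds, Section 5 discusses earlier work, and Section 6 concludes. Proofs are in the appendices.

## 2 Problem Formulation

States lie in $\mathbb R^n$, with Euclidean norm $\|\cdot\|$. The action set $\mathcal A$ is finite, and its size enters none of our bounds. Every episode starts at $s_1=s_\circ$. At stage $h\in[H]=\{1,\dots,H\}$, the agent chooses $a_h$, receives $r_h(s_h,a_h)\in[0,1]$, and observes

$$
s_{h+1}=f_{\theta_*,h}(s_h,a_h)+w_h,\qquad f_{\theta,h}(s,a)=g_h(s,a)+\Phi_h(s,a)\theta . \tag{1}
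$$

The measurable functions $r_h$, $g_h$ and $\Phi_h$ are known, with $\Phi_h(s,a)\in\mathbb R^{n\times d}$. The noise $w_h\sim\nu_h$ is drawn independently of the past. The parameter $\theta_*\in[-1,1]^d$ and the laws $\nu_1,\dots,\nu_H$ are unknown. These laws are arbitrary probability measures on $\mathbb R^n$: we assume no density, symmetry or moment.

Let $V_h^\pi(s)$ be the expected reward of policy $\pi$ from stage $h$ onward, and let $V_h^*$ be the optimal value function. If the agent follows $\pi^k$ in episode $k$, its regret is

$$
\mathrm{Reg}_K=\mathbb E\sum_{k=1}^K\big(V_1^*(s_\circ)-V_1^{\pi^k}(s_\circ)\big).
$$

**Assumption 1 (Bounded means and Lipschitz values).** The agent knows constants $R,\Lambda\ge1$ such that, for every $\theta\in[-1,1]^d$, we have $\|f_{\theta,h}(s,a)\|\le R$, and the optimal value functions under $\theta$ and any noise laws are $\Lambda$-Lipschitz.

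Only the logarithms of $R$ and $\Lambda$ will matter. The main special case is the following.

**Definition 1 (Lipschitz systems).** For $L\ge2$, system (1) is $L$-Lipschitz if, for all $\theta\in[-1,1]^d$, $h$ and $a$, the maps $f_{\theta,h}(\cdot,a)$ and $r_h(\cdot,a)$ are $L$-Lipschitz and $\|f_{\theta,h}\|\le R$.

Such a system satisfies Assumption 1 with $\Lambda=2L^H$. It need not be stable, and its optimal policy need not be continuous.

We write $z=(s,a)$ and $\mathrm{Hel}^2(p,q)=\int(\sqrt p-\sqrt q)^2$. The notation $O(\cdot)$ hides only universal constants.

## 3 Optimistic Learning by Residual Exchange

The algorithm uses the constants

$$
\ell=\log(3KHdnR\Lambda),\qquad Q=\lceil e^{4\ell}\rceil,\qquad \zeta=\frac1{2KH},\qquad \sigma=\frac{\zeta}{\Lambda\sqrt n},
$$

and the grid $\Theta=Q^{-1}\mathbb Z^d\cap[-1,1]^d$. It runs in epochs of size $m=1,2,4,\dots$. With $C_0$ a sufficiently large universal constant, an epoch of size $m$ uses

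$$
\epsilon=\frac{C_0(d+n)\ell}{m},\qquad \kappa_0=\sqrt{H\epsilon},\qquad \eta=\frac1{\sqrt{m\log(em)}}.
$$

Each epoch has a *reference policy* $\bar\pi$, whose residuals supply every candidate parameter with a noise model. The algorithm then samples promising candidates and checks whether their residuals behave in the same way under their own policies.

**Algorithm 1: Residual Exchange**

Let $\bar\pi$ be any policy. For $m=1,2,4,\dots$, until $K$ episodes have been played:

1. Run $\bar\pi$ for three batches of $m$ episodes each.
2. **Planning.** Compute $V^\theta$ and $\pi_\theta$ for all $\theta\in\Theta$ by (2).
3. **Screening.** Compute the set $B$ by (4), and let $\tilde p_1$ be uniform on $B$.
4. For rounds $k=1,\dots,m$:
   - Set $p_k(\theta)\propto\tilde p_k(\theta)\exp\big(\eta V_1^\theta(s_\circ)/(2H)\big)$ and draw $\theta_k\sim p_k$.
   - Run one episode with $\pi_{\theta_k}$ and one with $\bar\pi$.
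   - Set $\lambda=\lambda_{p_k}(\theta_k)$ as in Definition 2, $\kappa=6\eta\lambda+20\kappa_0$, and $q=p_k$.
   - If $\kappa\le1/4$, then for $h=1,\dots,H$: leave this loop if $\mathrm{Hel}^2(p_k,q)>1/\lambda$, and otherwise replace $q$ by the **exchange update** (7).
   - Set $\tilde p_{k+1}\propto\sqrt{p_k\,q}$.
5. Let $\bar\pi$ be the policy that draws one of $\pi_{\theta_1},\dots,\pi_{\theta_m}$ uniformly at the start of an episode and follows it.

### 3.1 Planning with Residuals

The residual of a stage-$h$ transition $(z,s^+)$ under $\theta$ is $s^+-f_{\theta,h}(z)$. Let $\hat\nu^\theta_{i,h}$ be the empirical law of these residuals in batch $i$. Starting from $V^\theta_{H+1}=0$, define

$$
U_h^\theta(b)=\int V_{h+1}^\theta(b+w)\,\hat\nu_{1,h}^\theta(dw),\qquad
V_h^\theta(s)=\max_a\big\{r_h(s,a)+U_h^\theta(f_{\theta,h}(s,a))\big\}. \tag{2}
$$

The policy $\pi_\theta$ takes the maximizing action. The normalized error of the value prediction at mean $b$ and residual $w$ is

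$$
D_h^\theta(b,w)=\frac{V_{h+1}^\theta(b+w)-U_h^\theta(b)}H\in[-1,1].
$$

### 3.2 Screening by Value Predictions

Screening discards models whose value predictions are too high under the reference policy. Put $\omega_t(x)=x+tx^2$. For a candidate $\theta$, a challenger $\vartheta$, a stage $h$ and a pair $z$, let $(\alpha(z),b(z))$ minimize

$$
\int\omega_4\Big(\alpha D_h^\theta\big(b,\;w+f_{\vartheta,h}(z)-f_{\theta,h}(z)\big)\Big)\,\hat\nu_{2,h}^\vartheta(dw) \tag{3}
$$

over $\alpha\in[0,1]$ and $\|b\|\le R$. In other words, the challenger picks the prediction that it expects to fail, together with a stake. The candidate belongs to $B$ if, for all $\vartheta\in\Theta$ and $h\in[H]$,

$$
\frac1m\sum_{(z,s^+)}\omega_2\Big(\alpha(z)D_h^\theta\big(b(z),\,s^+-f_{\theta,h}(z)\big)\Big)\ge-2\epsilon, \tag{4}
$$

where the sum runs over the stage-$h$ transitions of batch 3. If no candidate passes, we set $B=\Theta$.

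### 3.3 The Exchange Update

**Definition 2 (Helices and leverage).** A *helix* is a map $\gamma$ from $Q^{-1}\mathbb Z^d$ to a real Hilbert space such that $\|\gamma(\theta)-\gamma(\vartheta)\|$ depends only on $\theta-\vartheta$. For a distribution $p$ on $\Theta$, the *leverage* $\lambda_p(\theta)$ is the least integer $t\ge1$ such that

$$
\|\gamma(\theta)\|^2\le t\sum_\vartheta q(\vartheta)\|\gamma(\vartheta)\|^2
$$

for all helices $\gamma$ and all distributions $q$ on $\Theta$ with $\mathrm{Hel}^2(p,q)\le1/t$.

The leverage is finite when $p(\theta)>0$, since any $t\ge4/p(\theta)$ works. Affine maps are helices, so the definition extends the leverage score of linear regression.

Fix a round with $\theta=\theta_k$ and a stage $h$. Let $(z_h,s_{h+1})$ be the transition under $\pi_\theta$ and $(z'_h,s'_{h+1})$ the transition under $\bar\pi$. For each $\vartheta$, define the *swap* $S_\vartheta:\mathbb R^{2n}\to\mathbb R^{2n}$ by

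$$
S_\vartheta(y,y')=(y'+\Delta_\vartheta,\;y-\Delta_\vartheta),\qquad \Delta_\vartheta=f_{\vartheta,h}(z_h)-f_{\vartheta,h}(z_h').
$$

This map exchanges the two residuals computed under $\vartheta$. Whatever $\nu_h$ is, $S_{\theta_*}$ preserves the law of the pair of next states.

Next, let $b_h=f_{\theta,h}(z_h)$ and $Z_h=\big(\sum_{i<h}r_i(z_i)+V_h^\theta(s_h)\big)/H\in[0,1]$. Set

$$
\chi_h(t)=(1+4\kappa Z_h)t+\kappa t^2,\qquad F(y)=\chi_h\big(D_h^\theta(b_h,y-b_h)\big),\qquad A(y,y')=F(y'+\Delta_\theta)-F(y). \tag{5}
$$

Up to the terms in $\kappa$, which control variance, $A$ is the value that the sampled model would gain by trading its own residual for the reference residual. It satisfies $A\circ S_\theta=-A$.

Let $\varphi$ be the standard normal density on $\mathbb R^{2n}$, and define

$$
P\psi=\sum_\vartheta q(\vartheta)\,\psi\circ S_\vartheta,\qquad
c=(1+\zeta)\Big(1-\eta A+\tfrac12\lambda\eta^2A^2\Big),\qquad
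u=\sum_{j\ge0}(c^{-1}P)^j\varphi. \tag{6}
$$

Finally, draw $x=(s_{h+1},s'_{h+1})+\xi$ with independent $\xi\sim\mathcal N(0,\sigma^2I_{2n})$. For $\vartheta\in B$, the new weight is

$$
q^+(\vartheta)=(1-\zeta)\,\frac{q(\vartheta)\,u(S_\vartheta x)}{(Pu)(x)}+\frac{\zeta}{|B|}. \tag{7}
$$

This is Bayes' rule with $u(S_\vartheta x)$ in place of the likelihood. The perturbation $\xi$ absorbs the grid error and does not affect the system.

### 3.4 Implementation of Residual Exchange

Our guarantees are statistical. The algorithm plans for every point of an exponentially large grid, and we assume that it can evaluate the leverage and the series (6). We make no claim of computational efficiency. All minimizers are understood to be chosen measurably.

## 4 Theoretical Analysis

We begin with the general upper bound, in which the Lipschitz constant appears only through $\ell$.

**Theorem 1 (Regret of Algorithm 1).** Under Assumption 1, for all $\theta_*\in[-1,1]^d$ and all noise laws $\nu_1,\dots,\nu_H$,

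$$
\mathrm{Reg}_K=O\Big(Hd\,\ell\sqrt{K\log(eK)}+H^{3/2}\sqrt{(d+n)\,\ell K}\Big).
$$

**Corollary 2 (Regret for Lipschitz systems).** For every $L$-Lipschitz system and all noise laws,

$$
\mathrm{Reg}_K=\tilde O\Big(\big(d\log L+\sqrt{n\log L}\big)H^2\sqrt K\Big),
$$

where $\tilde O$ hides factors polylogarithmic in $K$, $d$, $n$ and $R$.

The first term cannot be improved, even for a learner that is told the noise laws.

**Theorem 3 (Regret lower bound).** Let $d,n\ge1$, $H\ge4$, $L\ge2$ and $K\ge(dH\log L)^2$. There is an $L$-Lipschitz system with $R=2d$ and fixed, bounded noise such that every algorithm has, for some $\theta_*$,

$$
\mathrm{Reg}_K=\Omega\Big(\frac{d\log L}{\log K}\,H^2\sqrt K\Big).
$$

In this range of $K$, and for $n\le d^2$, the minimax regret is therefore $\tilde\Theta(dH^2\log L\,\sqrt K)$. Not knowing the noise costs at most logarithmic factors in the worst case. The condition on $n$ holds, for example, whenever every state coordinate has a parameter of its own.

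One might hope to replace linearity in $\theta$ by a bound on the eluder dimension of the mean dynamics. The next result rules this out.

**Theorem 4 (One nonlinear parameter).** There is a universal $c_1>0$ with the following property. For $H\ge4$ and $K\le c_12^{H/3}$, there is a family of scalar, 2-Lipschitz systems with fixed, bounded additive noise, indexed by $\theta\in[-1,1]$, such that:

- only $f_{\theta,1}$ depends on $\theta$, and $\frac34|\theta-\vartheta|\le|f_{\theta,1}(z)-f_{\vartheta,1}(z)|\le\frac54|\theta-\vartheta|$ for all $z$;
- every algorithm has $\mathrm{Reg}_K\ge HK/128$ for some $\theta$.

Since $3\cdot(3/4)^2>(5/4)^2$, the class $\{f_{\theta,1}\}$ has eluder dimension at most three.

## 5 Related Work

The closest setting is that of Kakade et al. (2020), who study linearly parametrized nonlinear dynamics with Gaussian noise of known variance. With $d_\phi$ features and $d_\phi+n\ge H$, their regret is $\tilde O\big(\sqrt{d_\phi(d_\phi+n)H^3K}\big)$. Fan and Ming (2021) and Ren et al. (2022) also obtain polynomial bounds from the smoothing effect of the noise.

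For sub-Gaussian noise, the bounds of Osband and Van Roy (2014) and Chowdhury and Gopalan (2019) are linear in the Lipschitz constant of the expected next-state value. Curi et al. (2020) obtain a bound that is explicitly exponential in $H$. Sukhija et al. (2025) remove the exponential factor caused by the confidence width in that bound, assuming that the noise law is known. Recent work still treats sub-Gaussian noise through a Lipschitz constant of the value (Nabail et al., 2026). These papers allow richer classes of mean dynamics than (1), and Theorem 4 shows that a small eluder dimension does not prevent exponential dependence. For (1), we know of no published bound that is polynomial in $H$ for general noise.

Several of our ingredients have precedents.

- Judging a transition model by its value predictions is the principle of value-targeted regression (Ayoub et al., 2020). Their bound involves the eluder dimension and covering number of the class of value predictions, which here would range over all noise laws. Our screening step combines value targets with a Scheffé-type tournament (Devroye and Lugosi, 2001).
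- Planning with empirical residuals is a form of sample average approximation (Kannan et al., 2020), and its optimistic bias is classical (Mak et al., 1999).
- Tilting the weights toward high values is the device of Feel-Good Thompson sampling (Zhang, 2022). The terms in $\kappa$ implement a total-variance argument of the kind used by Azar et al. (2017).
- Symmetries of residuals underlie distribution-free confidence regions (Csáji et al., 2015), and swaps of pairs are used to test exchangeability by Saha and Ramdas (2024).
- The function $u$ comes from the classical correspondence between nonnegative quadratic forms and positive supersolutions, as in the variational formula of Donsker and Varadhan (1975).
- Lemma 7 is an eluder-type bound in the sense of Russo and Van Roy (2013), and its proof uses the shift argument of Banaszczyk (1993). Related importance scores appear in the sparsification of Cayley graphs (Hsieh et al., 2025).
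- Theorem 3 embeds the hypercube linear bandit (Lattimore and Szepesvári, 2020, Chapter 24) in the digits of the parameter by Kronecker substitution.

## 6 Conclusions

Linearly parametrized Lipschitz systems can be controlled with regret $\tilde O((d+\sqrt n)H^2\sqrt K)$ under arbitrary, unknown additive noise. This rate is optimal up to logarithmic factors for $n\le d^2$. We have not shown that the term in $\sqrt n$ is tight for larger $n$. Efficient algorithms, and noise whose law depends on the state, also remain open.

## A Proof of Theorem 1

We track the logarithm of the weight of the grid point nearest to $\theta_*$. In each round, its expected increase pays for the regret of the sampled policy, up to a term governed by the leverage.

### A.1 Preliminaries

The regret of each episode is nonnegative, so we may let the last epoch run to completion. Every epoch that is started has $m\le K$. Fix an epoch and condition on the history before it. The episodes played with $\bar\pi$ are then i.i.d.

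For $\|v\|_\infty\le1$ we have $\Phi_hv=(f_{v,h}-f_{-v,h})/2$, so $\|\Phi_hv\|\le R$. The point $\bar\theta\in\Theta$ nearest to $\theta_*$ therefore satisfies

$$
\|f_{\bar\theta,h}(z)-f_{\theta_*,h}(z)\|\le R/Q\quad\text{for all }h,z. \tag{8}
$$

Also, $\log|\Theta|=O(d\ell)$.

For the analysis, define $V^{\theta_*}$ and $U^{\theta_*}$ by (2). The residuals under $\theta_*$ are the noise variables themselves. Hence $V^{\theta_*}_{h+1}$ depends only on the noise at stages after $h$ in batch 1, and it is independent of the noise at stage $h$. By Assumption 1, all the functions $V_h^\theta$ and $U_h^\theta$ are $\Lambda$-Lipschitz.

**Lemma 5.** For every $h$, both $\|V_h^{\bar\theta}-V_h^{\theta_*}\|_\infty$ and $\|U_h^{\bar\theta}-U_h^{\theta_*}\|_\infty$ are at most $1/K$. Moreover, $\mathbb EV_1^{\bar\theta}(s_\circ)\ge V_1^*(s_\circ)-1/K$.

*Proof.* By (8), replacing $\theta_*$ with $\bar\theta$ moves each mean and each residual by at most $R/Q$. Backward induction bounds both distances by $2H\Lambda R/Q\le1/K$.

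Suppose that $\mathbb EV_{h+1}^{\theta_*}\ge V_{h+1}^*$ pointwise. Independence gives $\mathbb EU_h^{\theta_*}(b)\ge\int V_{h+1}^*(b+w)\nu_h(dw)$. Since the expectation of a maximum is at least the maximum of the expectations, $\mathbb EV_h^{\theta_*}\ge V_h^*$. Induction and the first claim finish the proof. ∎

### A.2 The screened set

For a candidate $\theta$ and a stage $h$, define

$$
G_t(\alpha,b,z)=\int\omega_t\Big(\alpha D_h^\theta\big(b,\,w+f_{\theta_*,h}(z)-f_{\theta,h}(z)\big)\Big)\nu_h(dw),\qquad
e_h^\theta(z)=-\min_{\alpha\in[0,1],\,\|b\|\le R}G_5(\alpha,b,z).
$$

The choice $\alpha=0$ shows that $e_h^\theta\ge0$. Let $\mathbb E_z$ denote expectation over the stage-$h$ state-action pair of a fresh reference episode.

**Lemma 6.** With probability at least $1-1/K$, we have $\bar\theta\in B$, and $\mathbb E_z\,e_h^\theta(z)\le5\epsilon$ for all $\theta\in B$ and $h\in[H]$.

*Proof.* Let $X\in[-1,1]$, let $\hat{\mathbb E}$ average over $m$ i.i.d. copies, and let $t\in\{0,2,4\}$. Since $|\omega_t(X)|\le5|X|$, Bernstein's inequality and the AM–GM inequality give $|(\hat{\mathbb E}-\mathbb E)\omega_t(X)|\le\mathbb EX^2+26\iota/m$ with probability at least $1-2e^{-\iota}$. Equivalently,

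$$
\mathbb E\,\omega_{t-1}(X)-\frac{26\iota}m\;\le\;\hat{\mathbb E}\,\omega_t(X)\;\le\;\mathbb E\,\omega_{t+1}(X)+\frac{26\iota}m. \tag{9}
$$

We apply (9), for every $h$, to three families.

1. In batch 1, take $t=0$ and $X=\alpha(V^{\theta_*}_{h+1}(b+w)-v)/H$, where $v\in[0,H]$. We condition on the noise at later stages.
2. In batch 2, take $t=4$ and $X=\alpha D_h^\theta(b,w+y)$, where $\theta\in\Theta$ and $\|y\|\le2R$. We condition on batch 1.
3. In batch 3, take $t=2$ and let $X$ be the argument of $\omega_2$ in (4), where $\theta,\vartheta\in\Theta$. We condition on batches 1 and 2.

The third family is finite. The first two are $O(\Lambda)$-Lipschitz in their continuous parameters, which have a $1/(m\Lambda)$-net of log-size $O(n\ell)$. Take a union bound with $\iota=O((d+n)\ell)$. With probability at least $1-1/K$, inequality (9) then holds throughout all three families with error term $O((d+n)\ell/m)$.

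In the first family, the choice $v=U_h^{\theta_*}(b)$ makes the empirical mean zero. By (8) and Lemma 5, passing from $\theta_*$ to $\bar\theta$ changes $X$ by $O(1/K)$ in the first two families. For $C_0$ large enough, we obtain:

- (a) for the candidate $\bar\theta$, $G_1\ge-\epsilon$ everywhere;
- (b) for every candidate and the challenger $\bar\theta$, the objective (3) lies between $G_3-\epsilon$ and $G_5+\epsilon$ everywhere;
- (c) for every candidate and challenger, the left side of (4) lies between $\mathbb E_zG_1(\alpha(z),b(z),z)-\epsilon$ and $\mathbb E_zG_3(\alpha(z),b(z),z)+\epsilon$.

By (a) and (c), $\bar\theta$ passes every test. Now let $\theta\in B$ and take the challenger $\bar\theta$. Using (c), then (b) and the fact that $(\alpha(z),b(z))$ minimizes (3),

$$
-2\epsilon\le\mathbb E_zG_3(\alpha(z),b(z),z)+\epsilon\le\mathbb E_z\min_{\alpha,b}G_5(\alpha,b,z)+3\epsilon .
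$$

This is the second claim. ∎

### A.3 Leverage of helices

Let $N=1+1500\,d\log(5Q\sqrt d)=O(d\ell)$.

**Lemma 7.** Suppose that points $x_1,\dots,x_J\in\Theta$ and helices $\gamma_1,\dots,\gamma_J$ satisfy

$$
\|\gamma_j(x_j)\|\ge2\quad\text{and}\quad\sum_{i<j}\|\gamma_i(x_j)\|^2\le1\qquad\text{for all }j.
$$

Then $J\le N$.

*Proof.* Put $\rho_j(x)=\|\gamma_j(x)-\gamma_j(0)\|$, so that $\|\gamma_j(x)-\gamma_j(y)\|=\rho_j(x-y)$. The function $\rho_j$ is even and subadditive. In a Hilbert space, the squared diagonals of a quadrilateral sum to at most its squared sides. Applied to the images of $0,x,x+y,y$, this gives

$$
\rho_j(x+y)^2+\rho_j(x-y)^2\le2\rho_j(x)^2+2\rho_j(y)^2. \tag{10}
$$

Define

$$
\Psi_j(x)=\frac{\|x\|^2}{4d}+\sum_{i\le j}\rho_i(x)^2,\qquad \mathcal Z_j=\sum_{x\in Q^{-1}\mathbb Z^d}e^{-\Psi_j(x)}.
$$

The term $x=0$ gives $\mathcal Z_j\ge1$. Comparison with a Gaussian integral gives $\mathcal Z_0\le(1+Q\sqrt{4\pi d})^d\le(5Q\sqrt d)^d$.

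Fix $j<J$ and let $y=x_j-x_J$. The hypotheses imply $\rho_j(y)\ge2-1=1$ and $\sum_{i<j}\rho_i(y)^2\le4$. Hence $\Psi_{j-1}(y)\le5$.

Let $\mu=e^{-\Psi_{j-1}}/\mathcal Z_{j-1}$. By (10), one of $\Psi_{j-1}(x\pm y)$ is at most $\Psi_{j-1}(x)+5$, so

$$
\mu(x)\le e^5\big(\mu(x+y)+\mu(x-y)\big).
$$

Let $E=\{x:\rho_j(x)<1/2\}$. By subadditivity, both $E+y$ and $E-y$ lie in $E^c$. Summing over $x\in E$ gives $\mu(E)\le2e^5\mu(E^c)$, and thus $\mu(E^c)\ge1/300$. Consequently,

$$
\frac{\mathcal Z_j}{\mathcal Z_{j-1}}=\sum_x\mu(x)e^{-\rho_j(x)^2}\le1-\frac{1-e^{-1/4}}{300}\le e^{-1/1500}.
$$

Multiplying over $j<J$ yields $J-1\le1500\log\mathcal Z_0$. ∎

**Lemma 8.** For every distribution $p$ on $\Theta$ and every integer $t\ge1$, $\;p\{\theta:\lambda_p(\theta)>t\}\le10N/t$.

*Proof.* Let $E=\{\lambda_p>t\}$. After rescaling, each $\theta\in E$ has a helix $\gamma_\theta$ and a distribution $q$ with

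$$
\|\gamma_\theta(\theta)\|=2,\qquad \mathbb E_q\|\gamma_\theta\|^2<4/t,\qquad \mathrm{Hel}^2(p,q)\le1/t.
$$

Since $p\le2q+2(\sqrt p-\sqrt q)^2$, we get $\mathbb E_p\min\{1,\|\gamma_\theta\|^2\}\le10/t$.

Choose $x_1,x_2,\dots\in E$ subject to $\sum_{i<j}\|\gamma_{x_i}(x_j)\|^2\le1$, for as long as this is possible. By Lemma 7, the process stops after $J\le N$ steps. Every $\theta\in E$ then satisfies $\sum_{j\le J}\min\{1,\|\gamma_{x_j}(\theta)\|^2\}\ge1$. Taking expectations under $p$ gives $p(E)\le10J/t$. ∎

### A.4 The exchange update

Consider a stage at which (7) is applied, so that $\kappa\le1/4$ and $\mathrm{Hel}^2(p_k,q)\le1/\lambda$. On $[-1,1]$, the function $\chi_h$ is $\frac52$-Lipschitz and $|\chi_h(t)|\le\frac94|t|$. Hence $|A|\le9/2$. Since $\lambda\ge1$ and $\eta\lambda\le1/24$, we have $1/2\le c\le2$.

**Lemma 9.** The function $u$ is positive, is finite almost everywhere, and satisfies $Pu\le cu$.

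*Proof.* Norms and inner products are those of $L^2(\mathbb R^{2n})$. Each $S_\vartheta$ is a measure-preserving involution, so $P$ is self-adjoint. The composition $S_\vartheta S_{\vartheta'}$ is the translation by $(\Delta_\vartheta-\Delta_{\vartheta'},\,\Delta_{\vartheta'}-\Delta_\vartheta)$, which by (1) depends only on $\vartheta-\vartheta'$. Therefore $\vartheta\mapsto\psi\circ S_\vartheta-\psi$ is a helix for every $\psi\in L^2$. By Definition 2,

$$
\|\psi\|^2-\langle\psi,P\psi\rangle=\frac12\sum_\vartheta q(\vartheta)\|\psi\circ S_\vartheta-\psi\|^2\ge\frac1{2\lambda}\|\psi\circ S_\theta-\psi\|^2 .
$$

Because $A\circ S_\theta=-A$,

$$
\begin{aligned}
\eta\int A\psi^2&=\frac\eta2\int A\,(\psi-\psi\circ S_\theta)(\psi+\psi\circ S_\theta)\\
&\le\eta\,\|\psi-\psi\circ S_\theta\|\,\|A\psi\|
\le\frac1{2\lambda}\|\psi-\psi\circ S_\theta\|^2+\frac{\lambda\eta^2}2\|A\psi\|^2 .
\end{aligned}
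$$

Together, these give $\langle\psi,P\psi\rangle\le(1+\zeta)^{-1}\int c\,\psi^2$.

The operator $\mathcal M=c^{-1/2}Pc^{-1/2}$ is self-adjoint and preserves positivity. Thus

$$
|\langle\psi,\mathcal M\psi\rangle|\le\langle|\psi|,\mathcal M|\psi|\rangle\le\frac{\|\psi\|^2}{1+\zeta},
$$

and $\|\mathcal M\|<1$. Since $(c^{-1}P)^j=c^{-1/2}\mathcal M^jc^{1/2}$, the series in (6) converges in $L^2$. Its terms are positive, so $u$ is finite almost everywhere and $u=\varphi+c^{-1}Pu$ pointwise. ∎

Neither policy in a round depends on the other's trajectory, so we may reveal the two episodes together, stage by stage. Let $\mathbb E_h$ denote expectation given the earlier rounds, $\theta_k$, both trajectories up to $z_h$ and $z_h'$, and the perturbations of earlier stages. Write $A_h=A(s_{h+1},s'_{h+1})$.

**Lemma 10.** If $\bar\theta\in B$, then at every stage at which (7) is applied,

$$
\mathbb E_h\log\frac{q^+(\bar\theta)}{q(\bar\theta)}\ge\eta\,\mathbb E_h\Big[A_h-\tfrac12\eta\lambda A_h^2\Big]-O(\zeta).
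$$

*Proof.* The point $x$ has a density, so (7) is almost surely well defined. Put $Y(x)=\log u(S_{\bar\theta}x)-\log u(x)$. Lemma 9 and $\log(1+t)\le t$ give

$$
\log\frac{q^+(\bar\theta)}{q(\bar\theta)}\ge\log(1-\zeta)+Y(x)-\log c(x)\ge Y(x)+\eta A(x)-\tfrac12\lambda\eta^2A(x)^2-3\zeta .
$$

Replacing $A(x)$ by $A_h$ costs $O(\Lambda\sigma\sqrt n)=O(\zeta)$ in expectation. It remains to show that $\mathbb E_hY(x)\ge-O(\zeta)$.

All weights on $B$ in round $k$ are at least $e^{-k}\zeta/|\Theta|$. Indeed, (7) produces weights of at least $\zeta/|\Theta|$, the normalized geometric mean preserves a common lower bound, and the tilt loses at most a factor $e$. Lemma 9 gives $q(\bar\theta)\,u\circ S_{\bar\theta}\le2u$, and we have $Y\circ S_{\bar\theta}=-Y$. Hence, almost everywhere,

$$
|Y|\le\log\frac2{q(\bar\theta)}=O(K+d\ell)=O(e^{2\ell}).
$$

The two noise variables at stage $h$ are conditionally i.i.d., so $S_{\theta_*}x$ has the same conditional law as $x$. By (8), $S_{\bar\theta}x$ differs from $S_{\theta_*}x$ by a fixed vector of norm at most $3R/Q$. Because of the Gaussian perturbation, the laws of $x$ and $S_{\bar\theta}x$ are within total variation distance $O(R/(Q\sigma))=O(e^{-3\ell})$. Therefore

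$$
|\mathbb E_hY(x)|=\tfrac12\big|\mathbb E_hY(x)-\mathbb E_hY(S_{\bar\theta}x)\big|=O(e^{-\ell})=O(\zeta).\qquad∎
$$

### A.5 Regret of Algorithm 1

**Lemma 11.** On the event of Lemma 6, conditionally on the earlier rounds and on $\theta_k=\theta$,

$$
\frac{V_1^\theta(s_\circ)-V_1^{\pi_\theta}(s_\circ)}H\le\frac2\eta\,\mathbb E\log\frac{\tilde p_{k+1}(\bar\theta)}{p_k(\bar\theta)}+4\min\{1,\kappa\}+5\kappa_0+O\Big(\frac1{\eta K}\Big).
$$

*Proof.* If $\kappa>1/4$, then $\tilde p_{k+1}=p_k$, and the claim holds because the left side is at most one. Assume that $\kappa\le1/4$.

Let $\tau$ be the number of updates in the round and let $q$ be the final distribution. The event $\{h\le\tau\}$ is determined before the noise of stage $h$ is drawn. If $\tau<H$, then $\mathrm{Hel}^2(p_k,q)>1/\lambda\ge\eta$. Since $\sum\sqrt{p_kq}=1-\frac12\mathrm{Hel}^2(p_k,q)$,

$$
2\log\frac{\tilde p_{k+1}(\bar\theta)}{p_k(\bar\theta)}\ge\log\frac{q(\bar\theta)}{p_k(\bar\theta)}+\eta\,\mathbf 1\{\tau<H\}.
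$$

Summing Lemma 10 over the stages gives

$$
\frac2\eta\,\mathbb E\log\frac{\tilde p_{k+1}(\bar\theta)}{p_k(\bar\theta)}\ge\mathbb E\sum_{h\le\tau}\Big(A_h-\tfrac12\eta\lambda A_h^2\Big)+\mathbb P(\tau<H)-O\Big(\frac1{\eta K}\Big). \tag{11}
$$

Define the two prediction errors

$$
X_h=D_h^\theta(b_h,\,s_{h+1}-b_h)=Z_{h+1}-Z_h,\qquad X_h'=D_h^\theta\big(b_h,\,s'_{h+1}-f_{\theta,h}(z_h')\big).
$$

Then $A_h=\chi_h(X_h')-\chi_h(X_h)$ and $\frac12A_h^2\le6(X_h^2+X_h'^2)$. The identity $4Z_hX_h+X_h^2=2(Z_{h+1}^2-Z_h^2)-X_h^2$ implies

$$
\sum_{h\le\tau}\chi_h(X_h)\le Z_{\tau+1}-Z_1+2\kappa-\kappa\sum_{h\le\tau}X_h^2 .
$$

Using $\kappa=6\eta\lambda+20\kappa_0$, we obtain

$$
\sum_{h\le\tau}\Big(A_h-\tfrac12\eta\lambda A_h^2\Big)\ge Z_1-Z_{\tau+1}-2\kappa+\sum_{h\le\tau}\Big((1+4\kappa Z_h)X_h'+20\kappa_0X_h'^2\Big). \tag{12}
$$

Let $\alpha_h=\kappa_0(1+4\kappa Z_h)$, so that $0\le\alpha_h\le2\kappa_0\le1$. The last summand in (12) is at least $\omega_5(\alpha_hX_h')/\kappa_0$, and

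$$
\mathbb E_h\,\omega_5(\alpha_hX_h')=G_5(\alpha_h,b_h,z_h')\ge-e_h^\theta(z_h').
$$

The reference episode is independent of $\theta_k$, and $e_h^\theta\ge0$. By Lemma 6, the last sum in (12) therefore has expectation at least $-5H\epsilon/\kappa_0=-5\kappa_0$.

Finally, $Z_{\tau+1}\le Z_{H+1}+\mathbf 1\{\tau<H\}$, while $Z_1=V_1^\theta(s_\circ)/H$ and $\mathbb EZ_{H+1}=V_1^{\pi_\theta}(s_\circ)/H$. Substituting (12) into (11) proves the lemma. ∎

**Proof of Theorem 1.** Condition on the three batches and suppose that the event of Lemma 6 holds. Write $v_\theta=V_1^\theta(s_\circ)/H$. By the definition of $p_k$ and Jensen's inequality,

$$
\frac2\eta\log\frac{p_k(\bar\theta)}{\tilde p_k(\bar\theta)}=v_{\bar\theta}+\frac2\eta\log\mathbb E_{\theta\sim p_k}e^{-\eta v_\theta/2}\ge v_{\bar\theta}-\mathbb E_{\theta\sim p_k}v_\theta . \tag{13}
$$

By Lemma 8,

$$
\mathbb E_{\theta\sim p_k}\min\{1,\eta\lambda_{p_k}(\theta)\}\le\eta\sum_{0\le t<1/\eta}p_k\{\lambda_{p_k}>t\}=O\big(\eta N\log(em)\big).
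$$

Average Lemma 11 over $\theta_k$, add (13), and sum over the rounds. The log-weights telescope to at most $\log|\Theta|$, so

$$
\frac1H\,\mathbb E\sum_{k=1}^m\big(V_1^{\bar\theta}(s_\circ)-V_1^{\pi_{\theta_k}}(s_\circ)\big)\le O\Big(\frac{d\ell}\eta+m\eta\,d\ell\log(em)+m\kappa_0\Big).
$$

Now remove the conditioning. The failure event of Lemma 6 contributes at most $mH/K\le H$. By Lemma 5, replacing $V_1^{\bar\theta}$ with $V_1^*$ costs at most $m/K\le1$. The expected regret $\mathcal R_m$ of the $m$ sampled policies thus satisfies

$$
\mathcal R_m=O\Big(Hd\ell\sqrt{m\log(em)}+H^{3/2}\sqrt{(d+n)\ell m}\Big).
$$

The next reference policy has expected suboptimality $\mathcal R_m/m$ and is played $8m$ times. The first reference policy is played four times. Hence $\mathrm{Reg}_K\le4H+9\sum_m\mathcal R_m$, where $m$ ranges over powers of two not exceeding $K$. Summing the geometric series proves the theorem. ∎

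**Proof of Corollary 2.** Averaging over additive noise and maximizing over actions do not increase Lipschitz constants. For any parameter and any noise laws, the optimal values therefore satisfy $\mathrm{Lip}(V_h)\le L+L\,\mathrm{Lip}(V_{h+1})$. Assumption 1 holds with $\Lambda=2L^H$, so $\ell=O(H\log L+\log(KdnR))$. Substitute this into Theorem 1. ∎

## B Proofs of Theorems 3 and 4

### B.1 A common construction

It suffices to take $n=1$, since further coordinates can be held at zero. Let $|s|_{\mathbb T}$ be the distance from $s$ to $\mathbb Z$. Put $J=\lfloor H/2\rfloor$ and $W=\lfloor L\rfloor^J$.

Only the first transition is noisy, and only it depends on the action and the parameter. Its mean $\mu=\mu(a,\theta)$ is specified later, and its noise has density

$$
\nu(w)=\cos^2(\pi w/2)\Big(1-\tfrac12\sin(2\pi Ww)\Big),\qquad w\in[-1,1].
$$

Stages $2,\dots,J+1$ apply the map $s\mapsto|\lfloor L\rfloor s|_{\mathbb T}$. The remaining $H'=H-J-1\ge H/4$ stages apply $s\mapsto|s|_{\mathbb T}$ and pay $(1+\cos2\pi s)/4$. All other rewards are zero. These maps and rewards are $L$-Lipschitz.

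At each rewarded stage the state is $|Ws_2|_{\mathbb T}$. Direct integration gives $\mathbb E\cos(2\pi Ww)=0$ and $\mathbb E\sin(2\pi Ww)=-1/4$. The value of the first action is therefore

$$
\frac{H'}4+\frac{H'}{16}\sin(2\pi W\mu). \tag{14}
$$

The function $\sqrt\nu$ is the product of a fixed, compactly supported Lipschitz function of $w$ and a fixed, 1-periodic Lipschitz function of $Ww$. Hence

$$
\mathrm{Hel}\big(\nu(\cdot-\mu),\nu(\cdot-\mu')\big)=O\big(|\mu-\mu'|+|W(\mu-\mu')|_{\mathbb T}\big). \tag{15}
$$

Suppose that two systems have observation laws within Hellinger distance $\delta\le1$ for every action. Integrating one episode at a time shows that the laws of their $K$-episode histories have Hellinger affinity at least $(1-\delta^2/2)^K$. Their total variation distance is then at most $\delta\sqrt K$.

### B.2 Proof of Theorem 3

Let $\beta=\lceil C\sqrt K\rceil$ for a large universal constant $C\ge12$. Put $k=1+\lfloor\log W/\log\beta\rfloor$ and $M=dk$. Then $k\le H\log L$, so $M\le\sqrt K\le\beta/12$.

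Actions $a$ and hidden signs $\varepsilon$ both range over $\{\pm1\}^{d\times k}$. Set

$$
\theta_i=\sum_{j=1}^k\varepsilon_{ij}\beta^{-j},\qquad \phi_i(a)=\frac1W\sum_{j=1}^ka_{ij}\beta^{j-1},\qquad \mu=\sum_{i=1}^d\phi_i(a)\theta_i .
$$

Since $\beta^{k-1}\le W$, we have $|\phi_i|\le2$, so $R=2d$ is valid. Expanding,

$$
W\mu=\sum_i\sum_{j,j'}a_{ij'}\,\varepsilon_{ij}\,\beta^{j'-j-1}.
$$

The terms with $j'>j$ are integers, and those with $j'<j$ total at most $2M/\beta^2$ in absolute value. Therefore

$$
W\mu\equiv\frac{\langle a,\varepsilon\rangle+\varrho}\beta\pmod 1,\qquad|\varrho|\le\frac{2M}\beta\le\frac16 .
$$

This representative lies in $[-1/6,1/6]$, where $t\mapsto\sin2\pi t$ has slope at least $\pi$. If $a$ and $\varepsilon$ differ in $D\ge1$ entries, the representative for $a$ is smaller than the one for the action $\varepsilon$ by at least $(2D-1/3)/\beta\ge D/\beta$. By (14), playing $a$ costs $\Omega(HD/\beta)$.

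Flipping one entry of $\varepsilon$ changes $\mu$ by at most $4/\beta$, and it changes $W\mu$ by an integer plus at most $4/\beta$. By (15), for $C$ large enough, the two history laws are within total variation distance $1/2$. For uniform $\varepsilon$, each entry of each chosen action is consequently wrong with probability at least $1/4$. The average regret is

$$
\Omega\Big(\frac{HKM}\beta\Big)=\Omega\big(Hdk\sqrt K\big).
$$

Since $k\ge\log W/\log\beta=\Omega(H\log L/\log K)$, the theorem follows. ∎

### B.3 Proof of Theorem 4

Take $L=2$, $\mathcal A=[4K]$, and

$$
\mu(a,\theta)=\theta+\frac1{4W}\max\{0,\,1-|W\theta-a|\}.
$$

The slope in $\theta$ lies in $[3/4,5/4]$. For $c_1$ small, $4K\le W$, so $\theta=i/W$ is admissible for every $i\in\mathcal A$. For this parameter, $W\mu=i+\frac14\mathbf 1\{a=i\}$. By (14), every first action other than $i$ costs $H'/16\ge H/64$.

Under $\theta=0$ we have $\mu\equiv0$. At most $K$ first actions are played, so some $i$ is ever played first with probability at most $1/4$. By (15), the history law for the auxiliary system $\mu\equiv i/W$ is within total variation distance $O(K^{3/2}/W)$ of the law for $\mu\equiv0$. This is at most $1/4$ when $K\le c_12^{H/3}$ and $c_1$ is small.

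The auxiliary system agrees with the system $\theta=i/W$ until $i$ is played as a first action. Under $\theta=i/W$, this therefore never happens with probability at least $1/2$, and $\mathrm{Reg}_K\ge HK/128$. ∎
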